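\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd}

\newcommand{\CDL}{\mathsf{CDL}}
\newcommand{\JCDL}{\mathsf{JCDL}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Prop}{\mathcal{P}}
\newcommand{\cc}{\mathsf{cc}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\J}[1]{\,{:}^{#1}\,}
\newcommand{\dB}{\dot B}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\title{Revisable Justified Belief: A Short Completeness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Baltag, Renne, and Smets introduced a single-agent theory $\JCDL$ of
  justified conditional belief. They showed that it corresponds to
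  Conditional Doxastic Logic $\CDL$ by projection and realization, and
  that its theorems are exactly the formulas valid in well-ordered
  Fitting models. We prove both results from the definitions, with a
  much shorter argument for completeness. Admissibility of a reason is
  expressed by a single formula, and worlds are ranked by natural
  numbers in one induction on a finite set of formulas. No normal
  forms are needed, no order properties have to be derived from the
  axioms, and completeness of $\CDL$ follows as a corollary.
\end{abstract}

\section{Introduction}

\emph{Justified Conditional Doxastic Logic}, or $\JCDL$, is due to
Baltag, Renne, and Smets \cite{BRS}. It adds reasons to $\CDL$, the
one-agent case of the logic of conditional belief studied by Board
\cite{Board} and by Baltag and Smets \cite{BS}. Where $\CDL$ says that
$\varphi$ is believed after a revision by $\psi$, in the spirit of the
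AGM theory \cite{AGM}, the $\JCDL$-formula $t\J\psi\varphi$ also names
a reason $t$ for that belief.

Two theorems of \cite{BRS} support this reading. One says that erasing
reasons and inserting them translate the two theories into each other.
Its proof is already a routine comparison of axioms, which we only
condense (Theorem~\ref{thm:realization}). The other, where the
difficulty lies, says that $\JCDL$ is sound and complete for
well-ordered Fitting models (Theorem~\ref{thm:main}). Our contribution
is a short proof of it, resting on two observations.

First, after a revision by $\bot$ everything is believed. So
$t\J\bot\varphi$ says only that $t$ is an admissible reason for
$\varphi$, and the requirements on admissibility can be read off the
axioms. Second, only finitely many conditions matter to a given
formula. We give rank $0$ to the worlds selected by their disjunction,
discard every condition that holds at one of those worlds, and repeat.
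This recursion is familiar from default reasoning \cite{Pearl,LM}.
Since it produces natural numbers, the resulting order is
automatically transitive, total, and well-founded.

The only outside fact we use is Lindenbaum's Lemma.
Remarks~\ref{rem:compare} and~\ref{rem:credit} compare the argument
with earlier ones and identify what it borrows. The logics and models
defined below are those of \cite{BRS}.

\section{Plausibility models}

\begin{definition}[Plausibility models]
  Fix any set $\Prop$ of propositional letters. A \emph{plausibility
  model} $(W,\leq,V)$ has a set $W\neq\emptyset$ of worlds, a
  reflexive and transitive relation $\leq$ on $W$, and a valuation
  $V:W\to\wp(\Prop)$. Lower worlds are more plausible. Write
  $x^\downarrow$ for $\{y\mid y\leq x\}$, write $\cc(w)$ for the class
  of $w$ under the equivalence relation generated by $\leq$, and write
  $\min X$ for the set of members of $X$ with no member of $X$
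  strictly below them.

  The model is \emph{well-founded} if $\min X\neq\emptyset$ whenever
  $\emptyset\neq X\subseteq W$. A well-founded model is
  \emph{well-ordered} if $\leq$ is total, and \emph{locally
  well-ordered} if $\leq$ is total on each $\cc(w)$. Ties between
  distinct worlds are allowed.
\end{definition}

\begin{definition}[Conditional belief]
  For $X,Y\subseteq W$, we say that \emph{$Y$ is believed given $X$ at
  $w$} if, for each $x\in\cc(w)$ with
  $x^\downarrow\cap X\neq\emptyset$, some $y\in x^\downarrow\cap X$
  satisfies $y^\downarrow\cap X\subseteq Y$.
\end{definition}

\begin{lemma}[Minimal worlds]\label{lem:min}
  In a well-ordered model, for all $w\in W$ and $X,Y\subseteq W$:
  \begin{itemize}
  \item[(a)] $Y$ is believed given $X$ at $w$ iff $\min X\subseteq Y$;
  \item[(b)] $(\min X)\cap Y\subseteq\min(X\cap Y)$, with equality if
    the left side is nonempty.
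  \end{itemize}
\end{lemma}
\begin{proof}
  Given in Appendix~\ref{app:models}.
\end{proof}

\section{Conditional Doxastic Logic}

\begin{definition}[$\Lang_\CDL$ and its semantics]
  The language $\Lang_\CDL$ is generated by
  \[
  \varphi::=p\mid\bot\mid(\varphi\to\varphi)\mid B^\varphi\varphi
  \qquad(p\in\Prop),
  \]
  the other Boolean connectives being abbreviations. In a locally
  well-ordered model, letters are evaluated by $V$, and $\bot$ and
  $\to$ classically. Writing $\sem\varphi$ for the set of worlds where
  $\varphi$ is true, $B^\psi\varphi$ is true at $w$ iff $\sem\varphi$
  is believed given $\sem\psi$ at $w$. A formula is \emph{valid} if it
  is true throughout every well-ordered plausibility model.
\end{definition}

\begin{definition}[$\CDL$ theory]
  $\CDL$ extends classical propositional logic, with the rule (MP) of
  Modus Ponens, by the left column of Table~\ref{tab:axioms}.
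\end{definition}

\begin{table}[ht]
  \centering\small
  \renewcommand{\arraystretch}{1.35}
  \begin{tabular}{|rl|rl|}
    \hline
    \multicolumn{2}{|c|}{$\CDL$} & \multicolumn{2}{c|}{$\JCDL$}\\
    \hline
    (K) & $B^\psi(\varphi\to\chi)\to(B^\psi\varphi\to B^\psi\chi)$ &
    (eK) & $t\J\psi(\varphi\to\chi)\to(s\J\psi\varphi\to(t\cdot s)\J\psi\chi)$\\
    (Succ) & $B^\psi\psi$ &
    (eSucc) & $\dB^\psi\psi$\\
    (KM) & $B^\psi\bot\to B^{\psi\land\varphi}\bot$ &
    (eKM) & $t\J\psi\bot\to t\J{\psi\land\varphi}\bot$\\
    (RM) & $\lnot B^\psi\lnot\varphi\to(B^\psi\chi\to B^{\psi\land\varphi}\chi)$ &
    (eRM) & $\lnot\dB^\psi\lnot\varphi\to(t\J\psi\chi\to t\J{\psi\land\varphi}\chi)$\\
    (Inc) & $B^{\psi\land\varphi}\chi\to B^\psi(\varphi\to\chi)$ &
    (eInc) & $t\J{\psi\land\varphi}\chi\to\dB^\psi(\varphi\to\chi)$\\
    (Comm) & $B^{\psi\land\varphi}\chi\to B^{\varphi\land\psi}\chi$ &
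    (eComm) & $t\J{\psi\land\varphi}\chi\to t\J{\varphi\land\psi}\chi$\\
    (PI) & $B^\psi\chi\to B^\varphi B^\psi\chi$ &
    (ePI) & $t\J\psi\chi\to\dB^\varphi(t\J\psi\chi)$\\
    (NI) & $\lnot B^\psi\chi\to B^\varphi\lnot B^\psi\chi$ &
    (eNI) & $\lnot t\J\psi\chi\to\dB^\varphi(\lnot t\J\psi\chi)$\\
    (WCon) & $B^\psi\bot\to\lnot\psi$ &
    (eWCon) & $t\J\psi\bot\to\lnot\psi$\\
    & & (eCert) & $t\J\psi\varphi\to\dB^\psi\varphi$\\
    & & (eSum) & $(t\J\psi\varphi\lor s\J\psi\varphi)\to(t+s)\J\psi\varphi$\\
    & & (eA) & $t\J\psi\varphi\to(\dB^\chi\varphi\to t\J\chi\varphi)$\\
    \hline
    (MN) & from $\varphi$ infer $B^\psi\varphi$ &
    (eMN) & from $\varphi$ infer $\dB^\psi\varphi$\\
    \hline
  \end{tabular}
  \caption{The schemes and rules that the two theories add to
    classical logic}
  \label{tab:axioms}
\end{table}

\section{Justified Conditional Doxastic Logic}

\subsection{Language and axiomatics}

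\begin{definition}[$\Lang_\JCDL$]
  The formulas and terms of $\Lang_\JCDL$ are generated together by
  \[
  \varphi::=p\mid\bot\mid(\varphi\to\varphi)\mid t\J\varphi\varphi,
  \qquad
  t::=c_\varphi\mid(t\cdot t)\mid(t+t).
  \]
  The term $c_\varphi$ is the \emph{certificate} of $\varphi$, and
  $\dB^\psi\varphi$ is short for $c_\varphi\J\psi\varphi$. We call
  $t\J\psi\varphi$ a \emph{justification formula}. Its proper
  subformulas are the subformulas of $\psi$ and of $\varphi$; we do
  not look inside $t$.
\end{definition}

\begin{definition}[$\JCDL$ theory]
  $\JCDL$ extends classical propositional logic, with (MP), by the
  right column of Table~\ref{tab:axioms}.
\end{definition}

We need just three derived schemes. The third separates the reason $t$
from the condition $\psi$.

\begin{lemma}[Separation]\label{lem:sep}
  $\JCDL$ derives:
  \begin{itemize}
  \item[(a)] $\dB^\psi(\varphi\to\chi)\to(\dB^\psi\varphi\to\dB^\psi\chi)$;
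  \item[(b)] $\dB^\bot\varphi$;
  \item[(c)] $t\J\psi\varphi\leftrightarrow(t\J\bot\varphi\land\dB^\psi\varphi)$.
  \end{itemize}
\end{lemma}
\begin{proof}
  For (a), use (eK) and then (eCert). For (b), we have
  $\dB^\bot(\bot\to\varphi)$ by (eMN) and $\dB^\bot\bot$ by (eSucc);
  apply (a). For (c), $t\J\psi\varphi$ implies $\dB^\psi\varphi$ by
  (eCert), and implies $t\J\bot\varphi$ by (eA) and (b). The converse
  is the instance
  $t\J\bot\varphi\to(\dB^\psi\varphi\to t\J\psi\varphi)$ of (eA).
\end{proof}

\subsection{Relationship to $\CDL$}

\begin{definition}[The two translations]
  The \emph{forgetful projection} $(-)^\circ:\Lang_\JCDL\to\Lang_\CDL$
  and the \emph{trivial realization}
  $(-)^\bullet:\Lang_\CDL\to\Lang_\JCDL$ fix the letters and $\bot$,
  commute with $\to$, and satisfy
  \[
  (t\J\psi\varphi)^\circ\coloneqq B^{\psi^\circ}\varphi^\circ,
  \qquad
  (B^\psi\varphi)^\bullet\coloneqq\dB^{\psi^\bullet}\varphi^\bullet.
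  \]
  They act on sets elementwise. Note that $(\psi^\bullet)^\circ=\psi$.
\end{definition}

\begin{theorem}[Projection and realization; {\cite[Theorems 5.9 and 5.10]{BRS}}]
  \label{thm:realization}
  For all $\Gamma\cup\{\varphi\}\subseteq\Lang_\JCDL$ and
  $\Delta\cup\{\psi\}\subseteq\Lang_\CDL$:
  \[
  \Gamma\vdash_\JCDL\varphi\ \Rightarrow\ \Gamma^\circ\vdash_\CDL\varphi^\circ,
  \qquad\qquad
  \Delta\vdash_\CDL\psi\ \Leftrightarrow\ \Delta^\bullet\vdash_\JCDL\psi^\bullet.
  \]
  The same holds for schemes, that is, with schematic variables in
  place of letters.
\end{theorem}
\begin{proof}
  Given in Appendix~\ref{app:jcdl}.
\end{proof}

\subsection{Semantics}

The models adapt Fitting's semantics for Justification Logic
\cite{Fitting}.

\begin{definition}[Fitting models]
  A \emph{Fitting model} $(W,\leq,V,A)$ is a locally well-ordered
  plausibility model together with a set $A(t,\varphi)\subseteq W$ for
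  each term $t$ and formula $\varphi$, such that:
  \begin{itemize}
  \item Certification: $A(c_\varphi,\varphi)=W$;
  \item Application:
    $A(t,\varphi\to\chi)\cap A(s,\varphi)\subseteq A(t\cdot s,\chi)$;
  \item Sum: $A(t,\varphi)\cup A(s,\varphi)\subseteq A(t+s,\varphi)$;
  \item Indefeasibility: $x\in A(t,\varphi)$ implies
    $\cc(x)\subseteq A(t,\varphi)$.
  \end{itemize}
  We call $A$ the \emph{admissibility function}.
\end{definition}

\begin{definition}[$\Lang_\JCDL$-truth and validity]
  Letters and Boolean connectives are evaluated as before. The formula
  $t\J\psi\varphi$ is true at $w$ iff $w\in A(t,\varphi)$ and
  $\sem\varphi$ is believed given $\sem\psi$ at $w$. We write
  $\models\theta$, and call $\theta$ \emph{valid}, if $\theta$ is true
  throughout every well-ordered Fitting model.
\end{definition}

\begin{theorem}[$\JCDL$ soundness and completeness; {\cite[Theorem 5.19]{BRS}}]
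  \label{thm:main}
  Every $\theta\in\Lang_\JCDL$ satisfies
  \[
  \vdash_\JCDL\theta\quad\text{iff}\quad\models\theta.
  \]
\end{theorem}
\begin{proof}
  Given in Appendix~\ref{app:jcdl}.
\end{proof}

Truth at $w$ is unchanged when a Fitting model is restricted to
$\cc(w)$, and this restriction is well-ordered. So the theorem holds
equally for the class of all Fitting models.

The countermodel built in \cite{BRS} is finite. Ours need not be, but
finiteness is easy to recover afterward by the selection of witnesses
customary in conditional logic (compare Friedman and Halpern
\cite{FH}).

\begin{corollary}[Small countermodels]\label{cor:small}
  A non-theorem of $\JCDL$ with $n$ justification subformulas is false
  somewhere in a well-ordered Fitting model with at most $n+1$ worlds.
\end{corollary}
\begin{proof}
  Given in Appendix~\ref{app:jcdl}.
\end{proof}

\begin{corollary}[$\CDL$ soundness and completeness; \cite{Board,BRS}]
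  \label{cor:cdl}
  The theorems of $\CDL$ are exactly the valid formulas of
  $\Lang_\CDL$.
\end{corollary}
\begin{proof}
  Given in Appendix~\ref{app:cdl}.
\end{proof}

\begin{remark}[Earlier proofs]\label{rem:compare}
  The only earlier proof of Theorem~\ref{thm:main} that we know is the
  one in \cite{BRS}, which extends Board's construction. It has the
  following stages.
  \begin{enumerate}
  \item Cut, Cautious Monotonicity, Left Logical Equivalence, and
    reduction laws for nested beliefs are derived in $\CDL$ and
    transferred to $\JCDL$.
  \item An infinite closure set is shown to be finite up to provable
    equivalence. This supplies well-foundedness.
  \item A relation on its maximal consistent subsets is defined, and
    three separate arguments show it to be reflexive, transitive, and
    locally total.
  \item Minimal worlds are characterized syntactically, and a Truth
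    Lemma is proved by cases on connected components.
  \item Admissibility is defined by derivability under some condition,
    and its properties are verified.
  \end{enumerate}
  Our proof has no counterpart of stages 2 and 3. The Selection and
  Ranking Lemmas of the appendix replace stages 1 and 4, leaving a
  three-line Truth Lemma. Stage 5 is immediate from the axioms at the
  condition $\bot$.

  For logics without terms there are also the representation theorems
  of Grove \cite{Grove} and of Lehmann and Magidor \cite{LM}, and the
  completeness proof for multi-agent $\CDL$ by Girlando, Negri, and
  Olivetti \cite{GNO}, which passes through neighbourhood models. The
  pattern in this literature is to extract an order or a family of
  spheres from the conditionals and then prove it linear.
  Well-foundedness is a further matter, since a ranking of a whole
  language may lack it \cite[\S3.6]{LM}. Ranking finitely many
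  conditions by recursion removes both tasks.
\end{remark}

\begin{remark}[Borrowed ideas]\label{rem:credit}
  Selection functions on maximal consistent sets are standard in
  conditional logic; see Lewis \cite{Lewis}. Property (S3) in the
  appendix is Arrow's choice axiom, and it is classical that this
  axiom yields a total preorder on suitable domains
  \cite{Arrow,Hansson}. The recursion in the Ranking Lemma is of the
  kind used in Pearl's System~Z \cite{Pearl}, in the ranks of
  \cite[\S2.6]{LM}, and in the zero-layers of coherent conditional
  probability \cite{CSV}. Lemma~\ref{lem:sep}(c) expresses within the
  language a decomposition stated semantically in
  \cite[Theorem~5.14]{BRS}. It parallels Fagin and Halpern's analysis
  of explicit belief as implicit belief plus awareness
  \cite{Awareness}. What we add is the use of $t\J\bot\varphi$ to
  define admissibility and the assembly of these tools into a direct
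  proof.
\end{remark}

\section{Conclusion}

Completeness of $\JCDL$ divides into two independent parts. The
formulas $t\J\bot\varphi$ supply the admissibility function, and the
formulas $\dB^\psi\varphi$ supply the ranking. The argument never uses
(eKM). Since that scheme is valid, it follows that it is derivable
from the rest of the theory.

Like the theorem of \cite{BRS}, ours concerns one agent and the
validity of single formulas. The proof uses both restrictions: all
worlds share their justification formulas, and only finitely many
conditions are ranked.

\appendix
\section{Technical results}

\subsection{Results for plausibility models}\label{app:models}

\begin{proof}[Proof of Lemma~\ref{lem:min}]
  By totality, $\cc(w)=W$ and
  $\min X=\{x\in X\mid x\leq y\text{ for all }y\in X\}$.

  (a) Both sides hold if $X=\emptyset$, so let $X\neq\emptyset$. Each
  nonempty set $x^\downarrow\cap X$ includes $\min X$, and equals it
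  when $x\in\min X$. If $Y$ is believed given $X$, then any $x\in X$
  provides a $y\in X$ with
  $\min X\subseteq y^\downarrow\cap X\subseteq Y$. Conversely, if
  $\min X\subseteq Y$, then any $y$ in the nonempty set $\min X$ is a
  witness for every $x$ with $x^\downarrow\cap X\neq\emptyset$.

  (b) The inclusion is immediate. If $y\in(\min X)\cap Y$, then every
  $x\in\min(X\cap Y)$ has $x\leq y$ and so lies in $(\min X)\cap Y$.
\end{proof}

\subsection{Results for $\JCDL$}\label{app:jcdl}

\begin{proof}[Proof of Theorem~\ref{thm:realization}]
  As in \cite{BRS}, translate a derivation line by line. Both maps
  preserve hypotheses, classical axioms, and (MP), and they exchange
  (MN) and (eMN). Projection sends each axiom on the right of
  Table~\ref{tab:axioms} to the axiom on its left, or to a tautology
  if there is none. Realization sends each axiom on the left to an
  instance of the axiom on its right, except that (K) goes to
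  Lemma~\ref{lem:sep}(a). This proves both forward implications, and
  the remaining one follows by projection because
  $(\psi^\bullet)^\circ=\psi$. For schemes, take $\Prop$ to be the set
  of schematic variables.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  \textbf{Soundness.} In a well-ordered Fitting model, Indefeasibility
  makes each $A(t,\varphi)$ either $W$ or $\emptyset$. By
  Lemma~\ref{lem:min}(a), at any world,
  \begin{equation}\label{eq:truth}
    t\J\psi\varphi\text{ is true}\quad\text{iff}\quad
    A(t,\varphi)=W\ \text{ and }\ \min\sem\psi\subseteq\sem\varphi.
  \end{equation}
  For $\dB^\psi\varphi$ the first conjunct holds by Certification.
  Classical logic is sound, and (eCert), (eSucc), (eComm), (eA), and
  (eMN) can be read off \eqref{eq:truth}. So can (eK) and (eSum),
  using Application and Sum. Schemes (ePI) and (eNI) hold because the
  right side of \eqref{eq:truth} does not depend on the world. Schemes
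  (eKM) and (eWCon) hold because $\min\sem\psi=\emptyset$ forces
  $\sem\psi=\emptyset$. Finally, take $X=\sem\psi$ and $Y=\sem\varphi$
  in Lemma~\ref{lem:min}(b). The inclusion gives (eInc). The equality
  gives (eRM), whose antecedent says that
  $(\min X)\cap Y\neq\emptyset$.

  \medskip\noindent\textbf{Completeness.} A subset of $\Lang_\JCDL$ is
  \emph{consistent} if $\JCDL$ refutes no finite conjunction of its
  members. Maximal consistent sets contain all theorems and respect
  the Boolean connectives. By Lindenbaum's Lemma, every consistent set
  extends to a maximal one. Hence, if a set contains all theorems and
  is closed under (MP), then a formula belongs to it iff the formula
  belongs to all of its maximal consistent extensions.

  Suppose $\nvdash_\JCDL\theta$, and fix a maximal consistent set $w$
  with $\theta\notin w$. Let $W$ consist of the maximal consistent
  sets that contain exactly the same justification formulas as $w$.
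  Put
  \[
  [\varphi]\coloneqq\{x\in W\mid\varphi\in x\},\qquad
  w^\psi\coloneqq\{\varphi\mid\dB^\psi\varphi\in w\},\qquad
  f(\psi)\coloneqq\{x\in W\mid w^\psi\subseteq x\}.
  \]
  We shall order $W$ so that $f(\psi)=\min[\psi]$ for each subformula
  $\psi$ of $\theta$.

  \medskip\noindent\emph{Selection Lemma.} For all formulas
  $\varphi,\psi,\delta$:
  \begin{itemize}
  \item[(S1)] $\dB^\psi\varphi\in w$ iff $f(\psi)\subseteq[\varphi]$;
  \item[(S2)] $f(\psi)\subseteq[\psi]$, and $f(\psi)\neq\emptyset$ if
    $[\psi]\neq\emptyset$;
  \item[(S3)] if $[\psi]\subseteq[\delta]$ and
    $f(\delta)\cap[\psi]\neq\emptyset$, then
    $f(\psi)=f(\delta)\cap[\psi]$.
  \end{itemize}

  For (S1), the set $w^\psi$ contains all theorems by (eMN) and is
  closed under (MP) by Lemma~\ref{lem:sep}(a). By (ePI) and (eNI), it
  contains every justification formula and every negated justification
  formula that is in $w$. So its maximal consistent extensions all lie
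  in $W$, and they are exactly the members of $f(\psi)$. Now apply
  Lindenbaum's Lemma.

  For (S2), the inclusion is (eSucc). If $f(\psi)=\emptyset$, then by
  (S1) the formula $\dB^\psi\bot$ belongs to $w$, and hence to every
  $x\in W$. So $[\psi]=\emptyset$ by (eWCon).

  For (S3), we first show that
  \begin{equation}\label{eq:conj}
    f(\alpha)\cap[\beta]\neq\emptyset\quad\text{implies}\quad
    f(\alpha\land\beta)=f(\alpha)\cap[\beta].
  \end{equation}
  The hypothesis and (S1) give $\lnot\dB^\alpha\lnot\beta\in w$, so
  $w^\alpha\subseteq w^{\alpha\land\beta}$ by (eRM). With (S2), this
  yields $f(\alpha\land\beta)\subseteq f(\alpha)\cap[\beta]$.
  Conversely, let $x\in f(\alpha)\cap[\beta]$. For each
  $\chi\in w^{\alpha\land\beta}$, (eInc) gives
  $(\beta\to\chi)\in w^\alpha\subseteq x$, so $\chi\in x$. Thus
  $x\in f(\alpha\land\beta)$, proving \eqref{eq:conj}. Under the
  hypotheses of (S3), $f(\psi)$ is a nonempty subset of $[\delta]$ by
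  (S2). So \eqref{eq:conj}, (eComm), and \eqref{eq:conj} again give
  \[
  f(\psi)=f(\psi\land\delta)=f(\delta\land\psi)=f(\delta)\cap[\psi].
  \]

  \medskip\noindent\emph{Ranking Lemma.} For each finite set $\Sigma$
  of formulas there is an $r:W\to\mathbb N$ such that, for every
  $\psi\in\Sigma$, the members of $[\psi]$ with least $r$-value are
  exactly the members of $f(\psi)$.

  \smallskip
  We use induction on $|\Sigma|$. Let $\delta\coloneqq\bigvee\Sigma$,
  with $\bigvee\emptyset\coloneqq\bot$. If $[\delta]=\emptyset$, then
  $f(\psi)=[\psi]=\emptyset$ for all $\psi\in\Sigma$, and any $r$ will
  do. Otherwise, by (S2), $f(\delta)$ is a nonempty subset of
  $[\delta]=\bigcup_{\psi\in\Sigma}[\psi]$. Hence
  \[
  \Sigma'\coloneqq\{\psi\in\Sigma\mid f(\delta)\cap[\psi]=\emptyset\}
  \]
  is a proper subset of $\Sigma$. Take $r'$ for $\Sigma'$ by the
  induction hypothesis, and let $r$ be $0$ on $f(\delta)$ and $r'+1$
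  elsewhere. If $\psi\in\Sigma'$, then $r=r'+1$ on $[\psi]$, so the
  least members of $[\psi]$ still form $f(\psi)$. If
  $\psi\in\Sigma\setminus\Sigma'$, they form $f(\delta)\cap[\psi]$,
  which is $f(\psi)$ by (S3).

  \medskip\noindent\emph{The model.} Take $r$ for the set $\Sigma$ of
  subformulas of $\theta$, and define
  \[
  x\leq y\ \text{ iff }\ r(x)\leq r(y),\qquad
  V(x)\coloneqq x\cap\Prop,\qquad
  A(t,\varphi)\coloneqq[\,t\J\bot\varphi\,].
  \]
  Certification is Lemma~\ref{lem:sep}(b). Application and Sum are
  (eK) and (eSum) with $\psi=\bot$. Indefeasibility holds because each
  $A(t,\varphi)$ is $W$ or $\emptyset$ by the definition of $W$. Since
  $w\in W$ and $r$ takes values in $\mathbb N$, we have a well-ordered
  Fitting model.

  \medskip\noindent\emph{Truth Lemma.} $\sem\chi=[\chi]$ for every
  $\chi\in\Sigma$.

  \smallskip
  We use induction on $\chi$. The cases of letters, $\bot$, and $\to$
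  are immediate. For $\chi=t\J\psi\varphi$, the induction hypothesis
  and the Ranking Lemma give $\sem\varphi=[\varphi]$ and
  $\min\sem\psi=f(\psi)$. So for $x\in W$,
  \begin{align*}
    x\in\sem\chi
    &\iff t\J\bot\varphi\in x\ \text{ and }\ f(\psi)\subseteq[\varphi]
    &&\text{by Lemma~\ref{lem:min}(a)}\\
    &\iff t\J\bot\varphi\in x\ \text{ and }\ \dB^\psi\varphi\in x
    &&\text{by (S1) and the definition of $W$}\\
    &\iff\chi\in x
    &&\text{by Lemma~\ref{lem:sep}(c).}
  \end{align*}
  Since $\theta\in\Sigma$ and $\theta\notin w$, the formula $\theta$
  is false at $w$. Hence $\not\models\theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
  By Theorem~\ref{thm:main}, the non-theorem $\theta$ is false at some
  world $w$ of a well-ordered Fitting model. For each justification
  subformula $t\J\psi\varphi$ of $\theta$ with
  $\sem\psi\neq\emptyset$, choose one world in $\min\sem\psi$, outside
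  $\sem\varphi$ if possible. Restrict $\leq$, $V$, and $A$ to the set
  $U$ consisting of $w$ and the chosen worlds. The result is a
  well-ordered Fitting model with at most $n+1$ worlds.

  For each justification subformula $t\J\psi\varphi$, either
  $\sem\psi$ is empty or $U$ meets $\min\sem\psi$. Hence
  $\min(\sem\psi\cap U)=(\min\sem\psi)\cap U$. By our choice of
  worlds, this set is included in $\sem\varphi$ iff $\min\sem\psi$ is.
  Induction using \eqref{eq:truth} now shows that the restriction
  preserves the truth value of every subformula of $\theta$ at every
  world of $U$.
\end{proof}

\subsection{Results for $\CDL$}\label{app:cdl}

\begin{proof}[Proof of Corollary~\ref{cor:cdl}]
  Let $\varphi\in\Lang_\CDL$. By Certification and induction on
  $\varphi$, the truth set of $\varphi^\bullet$ in a Fitting model
  equals that of $\varphi$ in the underlying plausibility model. Every
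  well-ordered plausibility model underlies a Fitting model: let $A$
  be constantly $W$. Thus $\varphi$ is valid iff $\varphi^\bullet$ is
  valid. By Theorem~\ref{thm:main} this holds iff
  $\vdash_\JCDL\varphi^\bullet$, and by Theorem~\ref{thm:realization}
  iff $\vdash_\CDL\varphi$.
\end{proof}

\end{document}
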